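# When Self-calibrating Forecasts Can Become Precise

Claude

*Autonomous unpublished manuscript*

## Abstract

Venn probability machines are automatically calibrated on i.i.d. data, at the price of outputting a set of probability measures, one for each label. We determine when this price can be avoided from some step on, for a finite label space, a Borel object space, and machines that may attach a random tag to each example. Call a distribution *spanning* if its conditional label probabilities satisfy no nontrivial homogeneous linear relation; for binary labels this just means that the label is not independent of the object. We construct a Venn machine that is consistent under every distribution and, under every spanning one, almost surely outputs a single measure at all but finitely many steps. Under every other distribution, the diameters of the sets output by any finitarily calibrated machine almost surely have an infinite sum, and their expected sum over $N$ steps is at least of order $\ln N$. A variant of our machine eventually outputs at most two measures whenever all labels have positive probability. The results are asymptotic, and we give no rate of consistency.

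## 1 Introduction

We consider on-line probability forecasting. Examples $(x_n,y_n)$ are drawn independently from an unknown distribution, and the label $y_n$ has to be forecast from the object $x_n$ and the earlier examples. This section is informal, and in it the labels are binary.

Vovk, Shafer and Nouretdinov [1] introduced a non-asymptotic notion of calibration and pointed out that a forecaster who always outputs one probability cannot achieve it. Their Venn probability machines achieve it by outputting two. Such a machine tries each label for the new object, divides the completed data into groups, and reports the frequency of 1s in the new example's group. They also showed that some Venn machines are universal: both numbers approach the true conditional probability, whatever the distribution.

How close can the two numbers be? If the groups ignore the labels, the gap is the reciprocal of the group size. Without objects this is $1/n$, which is asserted in [1] to be the best possible. A universal machine needs more and more groups, so one expects informative objects to force a larger gap.

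We show that the opposite is true. There is a universal Venn machine, with a randomized division into groups, that behaves as follows.

- If the object carries any information about the label, then almost surely the two numbers are *equal* from some step on.
- If the object carries no information, then almost surely the gap is $1/n$ from some step on.

The second property cannot be improved. If the label is independent of the object and not constant, the expected gaps of any calibrated machine, Venn or not, add up to at least $(1-o(1))\ln N$ over $N$ steps.

The first property may look impossible, since changing a label changes the frequency in its group. Our machine compensates by moving other examples between groups, and it does so exactly and for all examples at once.

The machine is described in §§3–4 and the lower bounds in §5. The proofs are in the appendices.

## 2 Multiprobability forecasting and calibration

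The object space $\mathbf X$ is a Borel space, and the label space $\mathbf Y$ has $m$ elements, $2\le m<\infty$. Probability measures on $\mathbf Y$ are vectors in $\mathbb R^{\mathbf Y}$. We write $e_y$ for the unit mass at $y$ and $\rho(p,p'):=\frac12\|p-p'\|_1$ for the variation distance. The examples $z_n=(x_n,y_n)$ are independent with distribution $Q$, and $\eta(x):=Q(\cdot\mid x)$.

A *probability machine* measurably maps $z_1,\dots,z_{n-1},x_n$ to a nonempty set $P_n$ of probability measures on $\mathbf Y$, given as a list of fixed finite length. Let $|P_n|$ be the number of distinct measures in $P_n$ and $d_n$ its diameter in $\rho$. The forecast is *precise* if $|P_n|=1$. The machine is *consistent* under $Q$ if $\max_{p\in P_n}\rho(p,\eta(x_n))\to0$ in probability.

A *calibration $N$-martingale* is a nonnegative measurable function $M$ of sequences $p_1,y_1,\dots,p_n,y_n$, $0\le n\le N$, with three properties. It equals 1 on the empty sequence. For $n=N$ it is invariant under permutations of the pairs $(p_i,y_i)$. Finally, it always satisfies
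$$M(p_1,y_1,\dots,p_{n-1},y_{n-1})=\sum_y p_n(y)\,M(p_1,y_1,\dots,p_n,y).$$
A machine is *finitarily calibrated* if, for all $N$, $Q$ and $M$, the minimum of $M(p_1,y_1,\dots,p_N,y_N)$ over $p_i\in P_i$ is dominated by the final value of a $Q^N$-martingale starting from 1. Our lower bounds use only the consequence
$$\mathbb E\min_{p_1\in P_1,\dots,p_N\in P_N}M(p_1,y_1,\dots,p_N,y_N)\le1. \tag{1}$$

A *taxonomy* measurably divides any finite sequence of examples into groups, in a way that does not depend on their order. The associated *Venn probability machine* (VPM) outputs $P_n=\{p_y:y\in\mathbf Y\}$. Here $p_y$ is the empirical distribution of the labels in the group of $(x_n,y)$ when the taxonomy is applied to the *completion* $z_1,\dots,z_{n-1},(x_n,y)$. We write $p_n^*$ for $p_{y_n}$. Every VPM is finitarily calibrated ([1], Theorem 1; see also [2], Chapter 6).

**Remark** In [1], $M$ may also depend on the objects. We omit this dependence, since VPMs would not be calibrated with it: if $y=x$ is a fair bit, $\prod_n(1+(2x_n-1)(y_n-p_n(1)))$ grows exponentially against the one-group VPM. For our definition the proof of calibration is short. Given the bag of $z_1,\dots,z_n$ and the later examples, $z_n$ is uniform in that bag, so given also $p_n^*$ the label $y_n$ has distribution $p_n^*$. Hence $M(p_N^*,y_N,\dots,p_1^*,y_1)$ has mean 1. By invariance it dominates the minimum in (1), and its conditional expectations form the required martingale.

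A *tagged* machine is a machine for the object space $\mathbf X\times[0,1]$, run with an independent uniform *tag* appended to each object. Probabilities then refer to both examples and tags. A tagged VPM is an ordinary VPM on this larger space, so it is finitarily calibrated.

## 3 Eventually precise Venn probability machines

We call $Q$ *spanning* if there is no nonzero $v\in\mathbb R^{\mathbf Y}$ with $v\cdot\eta(x)=0$ almost surely. For $m=2$ this says that $\eta$ is not almost surely constant.

**Theorem 1** *Let $\varepsilon_n>0$ tend to 0, however slowly. There is a tagged VPM with the following properties for every $Q$, where (b)–(d) hold for all $n$ beyond a threshold depending on $Q$.*

*(a) It is consistent.*

*(b) If $Q$ is spanning, $\mathbb P(|P_n|>1)\le e^{-\varepsilon_nn}$.*

*(c) If the label is independent of the object, $\mathbb P(d_n\ne1/n)\le e^{-\varepsilon_nn}$.*

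*(d) In all cases, $\mathbb E\,d_n\le1/(\varepsilon_nn)$.*

Take, for example, $\varepsilon_n=1/\ln(n+1)$. By the Borel–Cantelli lemma, under a spanning $Q$ the machine almost surely makes only finitely many imprecise forecasts.

A VPM nominally outputs $m$ measures (ten in the experiments of [1]). If we give up (c) and (d), this number can also be reduced without the spanning condition.

**Theorem 2** *For every such sequence $\varepsilon_n$ there is a tagged VPM that satisfies (a) and (b) and has the following property. If all labels have positive probability under $Q$, then $\mathbb P(|P_n|>2)\le e^{-\varepsilon_nn}$ for all large $n$.*

## 4 Discussion of the construction

This section explains the idea informally. Suppose there are two equally likely kinds of objects, whose labels are 1 with probabilities about $0.1$ and $0.9$. We try to form two groups in which the frequencies of 1s are exactly $1/3$ and $2/3$. No example's label may influence its own group.

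Process the examples in random order, and keep for each group a *balance*, the sum of label minus target over its members. An object of the first kind tends to lower the balance of the group it joins, and one of the second kind tends to raise it. Sending more objects to the group with the higher target lowers the sum of the balances. A controller that places each example before reading its label can therefore steer both balances towards zero. This is where informative objects are needed.

The controller cannot make the balances *end* at zero, since the last label may spoil them. So we put the examples on a circle and go round twice. If the second lap ends with the balances it started with, the groups formed in that lap hit their targets exactly.

We design the controller so that, with overwhelming probability, half a lap erases all memory of its state. This has two effects. It makes the second lap close up. It also ensures that a label read in the first lap has been forgotten when its example is placed in the second.

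One consequence is that the diameter of a Venn forecast need not measure its error. Our forecasts have rational coordinates, so under a spanning $Q$ with irrational conditional probabilities they are eventually precise but never exactly right. The construction is not meant to be practical: its constants are very large.

## 5 Limits of precision

The spanning condition is necessary, for all calibrated machines and even without consistency.

**Theorem 3** *Suppose $Q$ is not spanning. For any finitarily calibrated machine, tagged or not,*
$$\sum_{n=1}^\infty d_n=\infty\ \text{ almost surely},\qquad \liminf_{N\to\infty}\frac1{\ln N}\sum_{n=1}^N\mathbb E\,d_n>0 .$$
*The lower limit is at least 1 if some event $\{y\in B\}$, $B\subseteq\mathbf Y$, is independent of the object and has probability strictly between 0 and 1.*

Theorems 1 and 3 give a dichotomy. Under a spanning $Q$, one fixed tagged VPM is eventually precise with probability one. Under any other $Q$, no finitarily calibrated machine is eventually precise with positive probability.

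Theorem 3 also shows that the number two in Theorem 2 is optimal. It establishes, in a cumulative sense, the optimality of the diameter $1/n$ asserted in [1], separately at each Bernoulli parameter in $(0,1)$.

The bound in Theorem 1(b) can be as close to exponential as we wish. In general it cannot be exponential.

**Theorem 4** *Suppose a VPM, tagged or not, is consistent under $Q$, and for some label $y^\circ$ the essential supremum of $Q(y^\circ\mid x)$ lies strictly between 0 and 1. Then $n^{-1}\ln\mathbb P(|P_n|>1)\to0$.*

## 6 Comparisons

The closest earlier result is Theorem 2 of [1], which gives consistency and hence $d_n\to0$ in probability. Vovk and Petej [3] showed that, under invariance assumptions, every perfectly calibrated binary predictor contains a Venn predictor, and they introduced taxonomies based on isotonic regression. Later work extends these ideas to general losses [4], predictive distributions [5] and conditional means [6]. The sets obtained there have width inversely proportional to a bin size, or width that vanishes in the limit under further assumptions. We know of no earlier VPM that is proved to become exactly precise, and of no earlier lower bound on the cumulative diameter of all finitarily calibrated machines.

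There is no conflict with the impossibility statement in [1], since our machines retain the option of being imprecise. The impossibility results of Gupta, Podkopaev and Ramdas [7] concern calibration conditional on the training set, which we do not claim.

Randomization is known to give asymptotically or approximately calibrated single forecasts on arbitrary sequences [8, 9], and outputting two nearby forecasts speeds up calibration in that setting [10]. Our requirement is exact and applies at every horizon. Theorem 3 shows that randomization alone does not give precision under it.

The proofs borrow several devices. The steering rule is that of Blackwell's approachability theorem [11]. Making all trajectories coalesce comes from Propp and Wilson [12], and closing a chain into a circle by running it twice is due to Neal [13]. The new step is to use a closed run as a taxonomy. The logarithmic lower bound uses the Hammersley–Chapman–Robbins argument [14].

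## Appendix A: Grouping on a circle

For $c\in\mathbb R^{\mathbf Y}$, let $[c]$ be the sum of its coordinates, and let $H:=\{c:[c]=0\}$. Norms without a subscript are Euclidean.

Let $A$ be a finite set of *types*. A distribution $q$ on $A\times\mathbf Y$ defines vectors $q_a:=(q(a,y))_y$ and $\bar q:=\sum_aq_a$. It is spanning exactly when the $q_a$ span $\mathbb R^{\mathbf Y}$.

A *record* is a triple $(a,u,y)\in A\times[0,1]\times\mathbf Y$. A *rule* measurably divides any sequence of records into groups, and may use their order. Let $p_i$ be the empirical label distribution in the group of the $i$th record. A sequence is *stable* if, for every $i$, when the $i$th record alone is replaced by an arbitrary $(a,u,y)$, the resulting $p_i$ does not depend on $y$.

**Proposition** *Let $q$ be spanning and $\varepsilon\in(0,1]$. There are a rule, a neighbourhood $U$ of $q$, and constants $c>0$ and $n_0$ with the following property. Take $n\ge n_0$ i.i.d. records in which $(a,y)$ has distribution $q'\in U$ and $u$ is independent and uniform. Then*
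$$\mathbb P(\text{the sequence is not stable})\le e^{-cn},\qquad \mathbb E\,\frac1n\sum_{i=1}^n\rho\bigl(p_i,q'(\cdot\mid a_i)\bigr)\le\varepsilon .$$

**Proof** Put $\delta:=\varepsilon/8$ and $A_+:=\{a:[q_a]>0\}$. The groups are indexed by $J:=A_+\times(\mathbf Y\cup\{*\})$.

*Step 1: targets and policies.* A *policy* is a stochastic matrix $w(j\mid a)$, $j\in J$, $a\in A$. It is *faithful* if, for each $a\in A_+$, it gives probability at least $1-2\delta$ to the groups with first component $a$. Given target distributions $r_j$, its *drift* $D(w)\in H^J$ is
$$D_j(w):=\sum_aw(j\mid a)\bigl(q_a-[q_a]r_j\bigr).$$
For $j$ with first component $b$ and for $a\in A_+$, start with
$$r_j:=(1-\delta)q(\cdot\mid b)+\delta\bar q,\qquad w^0(j\mid a):=\frac{(1-\delta)\mathbf 1\{a=b\}+\delta[q_b]}{m+1}.$$
Let $w^0(\cdot\mid a)$ be uniform for $a\notin A_+$. Then $D(w^0)=0$. The span of the $r_j$ contains $\bar q$, which is a weighted average of them, and hence every $q_b$. So the $r_j$ span $\mathbb R^{\mathbf Y}$.

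The drifts of faithful policies cover a neighbourhood of 0 in $H^J$. To see this, take $\xi\in H^J$ and choose numbers $\mu_j$, linear in $\xi$, such that the vectors $v_j:=\xi_j+\mu_jr_j$ sum to zero. Fix linear functionals $\psi_a$ with $v=\sum_a\psi_a(v)q_a$ for all $v$. The matrix $w^0(j\mid a)+\psi_a(v_j)$ has row sums 1 and drift $v_j-[v_j]r_j=\xi_j$. For small $\xi$ it is a faithful policy, because $w^0$ has positive entries and is faithful with a margin $\delta$.

Choose faithful policies whose drifts are small positive and negative multiples of a basis of $H^J$. They form a finite set $W$ such that $\min_{w\in W}s\cdot D(w)\le-3\kappa\|s\|$ for some $\kappa\in(0,1]$ and all $s\in H^J$.

Next we make the targets rational. For a large integer $L$ put
$$g_{(b,*)}:=\lceil Lr_{(b,*)}\rceil\ \text{(coordinatewise)},\qquad g_{(b,y)}:=g_{(b,*)}+e_y .$$
These vectors generate the group $\mathbb Z^{\mathbf Y}$. Their coordinates are positive, since those of $\bar q$ are. From now on $r_j:=g_j/[g_j]$. For $L$ large enough, $\rho(r_j,q(\cdot\mid b))\le2\delta$ when $j$ has first component $b$, and
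$$\min_{w\in W}s\cdot D(w)\le-2\kappa\|s\|\qquad(s\in H^J). \tag{2}$$

We implement each $w\in W$ as a map $(a,u)\mapsto j$ that has distribution $w(\cdot\mid a)$ for uniform $u$. By faithfulness, we can make the first component of $j$ equal to $a$ whenever $a\in A_+$ and $u<1-2\delta$.

*Step 2: the controller.* A *state* is a vector $s\in H^J$ with components $s_j=c_j-[c_j]r_j$, where $c_j\in\mathbb Z^{\mathbf Y}$. Placing a record with label $y$ in group $j$ adds $e_y-r_j$ to $s_j$, and so moves the state by less than 2. The controller processes two kinds of segments. In neither does it use a record's label to place that record.

A *block* consists of $T$ records. If it starts in state $s$, the controller uses throughout it a policy attaining the minimum in (2). The block is *typical* if, for every $w\in W$, the total increment that $w$ would produce is within $\kappa T$ of $TD(w)$. This property does not involve $s$.

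In a typical block the increment $\Delta$ satisfies $s\cdot\Delta\le-\kappa T\|s\|$ and $\|\Delta\|\le2T$. Hence $\|s+\Delta\|\le\|s\|-\kappa T+2T^2/\|s\|$ for $s\neq0$. Use this when $\|s\|\ge4T/\kappa$ and the triangle inequality otherwise. We get
$$\|s+\Delta\|\le\max(R,\ \|s\|-\kappa T/2),\qquad R:=6T/\kappa. \tag{3}$$

A *window* is designed to send all states of norm at most $R$ to zero when its labels spell one particular word. In this paragraph the implied constants do not depend on $T$. For such a state, subtract multiples of $g_j$ from $c_j$ so that $0\le[c_j]<[g_j]$; then $c_j=O(T)$. Since the $g_j$ generate $\mathbb Z^{\mathbf Y}$, we can write $\sum_jc_j=\sum_j\nu_jg_j$ with integers $\nu_j=O(T)$. Thus there is one positive integer $K=O(T)$ such that, for all these states, the vectors
$$f_j:=(K+\nu_j)g_j-c_j$$
have nonnegative coordinates. Their sum is $K\sum_jg_j$, whatever the state.

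Fix a word over $\mathbf Y$ with letter counts $K\sum_jg_j$. Its length $t$ is at most $CT$, with $C$ independent of $T$. A window consists of $t$ records. If it starts in a state of norm at most $R$, the controller assigns its positions to groups in advance, so that group $j$ would receive label counts $f_j$ if the labels spelled the word. If they do, the final state is zero, because $c_j+f_j$ is a multiple of $g_j$. From other states the controller uses an arbitrary fixed assignment.

*Step 3: rounds.* Fix an integer $k\ge\max(8C/\kappa,\,C/\delta)$. A *round* consists of $k$ blocks followed by a window. It is *good* if all its blocks are typical, and *bad* otherwise. Put
$$\alpha:=\kappa kT/4,\qquad\beta:=3kT,\qquad\gamma:=\kappa/100 .$$
Then $2t\le\alpha$ and $\beta\gamma=0.12\alpha$.

Since $k$ does not depend on $T$, the law of large numbers lets us fix $T$ so that under $q$ a round is bad with probability less than $\gamma/2$. This probability is continuous in the distribution. Choose $U$ so that the same bound holds for all $q'\in U$, and also:

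- every label has probability at least some $\pi>0$;
- $q'(A\setminus A_+)\le\delta$;
- $\rho(q'(\cdot\mid a),q(\cdot\mid a))\le\delta$ for $a\in A_+$.

Suppose the state has norm at most $x$ at the start of a round, or just before the preceding window. By (3), its norm just before the window of this round is at most
$$\max(R,\ x-\alpha)\ \text{ if the round is good},\qquad x+\beta\ \text{ if it is bad}. \tag{4}$$

*Step 4: forgetting.* Cut the sequence into two *arcs* of $h:=\lfloor n/(2(kT+t))\rfloor$ rounds each. The $O(1)$ remaining records are appended to the second arc and always placed in a fixed group. Let $B$ be the set of states of norm at most $\alpha h/4$, and let $n$ be so large that $\alpha h/4\ge R$.

For an arc, define $\lambda_0:=\alpha h/4$ and obtain $\lambda_1,\dots,\lambda_h$ by applying (4) round by round. Call the arc *forgetful* if it has at most $\gamma h$ bad rounds and the window of some round $i$ with $\lambda_i=R$ spells the word. Every trajectory entering a forgetful arc in $B$ is at zero after that window. So the arc sends all of $B$ to a single state.

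Suppose an arc has at most $\gamma h$ bad rounds. Each good round with $\lambda_i>R$ lowers $\lambda$ by $\alpha$, so there are at most $(\alpha h/4+\beta\gamma h)/\alpha=0.37h$ such rounds. Hence $\lambda_i=R$ for at least $h/2$ rounds. The $\lambda_i$ depend only on the blocks, which are independent of the windows. Using Hoeffding's inequality for the number of bad rounds, we see that an arc fails to be forgetful with probability at most
$$e^{-\gamma^2h/2}+(1-\pi^t)^{h/2}.$$
So both arcs are forgetful with probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$.

*Step 5: the rule.* Starting from state 0, run the controller through the sequence twice, carrying the state over from the first lap to the second. The rule returns the groups formed in the second lap.

Suppose both arcs are forgetful, and replace the $i$th record by any $(a,u,y)$. Call the arc containing it *altered* and the other *intact*. Let $s^\circ$ be the state to which the intact arc sends $B$. It does not depend on the replacement.

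We claim that the run always enters the intact arc in $B$. Before each entry it was at zero either at the very start or, by induction, during its previous passage through the intact arc. Since then it has met at most $2\gamma h+1$ bad rounds. By (4) its norm is at most
$$R+\beta(2\gamma h+1)+O(1)=0.24\,\alpha h+O(1),$$
which is at most $\alpha h/4$ for large $n$. This proves the claim, and so the run always leaves the intact arc in state $s^\circ$.

If the intact arc is the second one, both laps end in $s^\circ$. If it is the first, both laps enter the second arc in $s^\circ$, and again they end in the same state. In either case the total increment in the second lap is zero. Hence every nonempty group $j$ has label distribution exactly $r_j$.

In either case, too, the second lap enters the altered arc in $s^\circ$. The group of the $i$th record is therefore determined by $s^\circ$, the earlier records of that arc, and $(a,u)$. This proves stability.

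Finally, when both arcs are forgetful, $\rho(p_i,q'(\cdot\mid a_i))\le3\delta$ for every record in a block with $a_i\in A_+$ and $u_i<1-2\delta$. The windows contain at most a fraction $\delta$ of the records. The expected average distance is thus at most $3\delta+\delta+2\delta+\delta+o(1)$, uniformly over $U$. This is at most $\varepsilon$ for large $n$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1** Increasing $\varepsilon_n$ strengthens the claims, so assume $\varepsilon_n\ge n^{-1/2}$. Identify $\mathbf X$ with a Borel subset of $[0,1)$. At *level* $\ell$, the type of an example is its *cell*, the dyadic interval of length $2^{-\ell}$ containing its object. Let $q^\ell$ be the distribution of (cell, label) under $Q$.

For a distribution $q$ of (type, label), define
$$\operatorname{sp}(q):=\min_{\|v\|_\infty=1}\sum_a|v\cdot q_a|,\qquad\operatorname{dep}(q):=\sum_a\bigl\|q_a-[q_a]\bar q\bigr\|_1 .$$
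Both functions are 3-Lipschitz for $\|\cdot\|_1$, and their values at $q^\ell$ are nondecreasing in $\ell$. We have $\operatorname{dep}(q^\ell)=0$ for all $\ell$ exactly when the label is independent of the object. We have $\operatorname{sp}(q^\ell)=0$ for all $\ell$ exactly when $Q$ is not spanning. Indeed, the subspaces $\{v:v\cdot q^\ell_a=0\text{ for all }a\}$ decrease to $\{v:v\cdot\eta=0\text{ a.s.}\}$, and by finite dimension they reach it.

*Circular grouping.* Apply the Proposition with $\varepsilon=1/\ell$ at each point of the compact set $\{q:\operatorname{sp}(q)\ge1/\ell\}$, taking each $U$ to be an open $\|\cdot\|_1$-ball. Finitely many of the concentric balls of one third the radius cover the set. Let $\zeta_\ell\in(0,1/(10\ell))$ be smaller than all their radii.

To a distribution $\hat q$ assign the first of the corresponding rules whose concentric ball of two thirds the radius contains $\hat q$, or the one-group rule if there is none. If $\operatorname{sp}(q)\ge1/\ell$ and $\|\hat q-q\|_1\le\zeta_\ell$, then $q$ lies in the neighbourhood $U$ of the rule assigned to $\hat q$.

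From the digits of each tag extract a fair bit, a uniform key and a uniform number $u$, all independent. Split the examples into two halves by their bits and sort each half by its keys. Group the records of each half by the rule assigned to the empirical distribution of the *other* half. Groups from different halves are kept separate. If keys tie or a half is empty, use one group. This *circular grouping* does not depend on the order of the tagged examples.

*The taxonomy of level $\ell$.* Let $\hat q$ be the empirical distribution of (cell, label) in all $n$ examples.

1. If $\operatorname{dep}(\hat q)\le1/\ell$, use one group.
2. Otherwise, if $\operatorname{sp}(\hat q)>2/\ell$, use the circular grouping.
3. Otherwise, group by cells.

Let $G$ be the event that each half of $z_1,\dots,z_n$ has at least $n/3$ elements and an empirical distribution within $\zeta_\ell$ of $q^\ell$. By Hoeffding's inequality its complement has exponentially small probability, with constants depending only on $\ell$ and $m$.

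On $G$, for $n\ge2/\zeta_\ell$, every completion has $\|\hat q-q^\ell\|_1\le2\zeta_\ell$. So both statistics are within $1/\ell$ of their values at $q^\ell$. Once $\ell$ exceeds a threshold depending on $Q$, all completions therefore take the same branch on $G$. It is branch 1 if the label is independent of the object, branch 2 if $Q$ is spanning, and branch 3 otherwise. For such $\ell$ we show, writing $a_n$ for the cell of $x_n$, that
$$\mathbb E\bigl[\mathbf 1_G\,\rho(p_n^*,q^\ell(\cdot\mid a_n))\bigr]\le1/\ell \tag{5}$$
for all $n$ beyond a threshold depending only on $\ell$.

In branches 1 and 3, $z_n$ is uniform in the bag of tagged examples, and this bag determines $G$. The conditional mean of the distance in (5) is at most $\|\hat q-q^\ell\|_1\le\zeta_\ell$, which gives (5). Moreover, $d_n$ is the reciprocal of the size of the group of $z_n$. It equals $1/n$ in branch 1, and its conditional mean is at most $2^\ell/n$ in branch 3.

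In branch 2, condition on the bits and on the half not containing $z_n$, assuming that they meet the requirements of $G$. They determine the rule for the half containing $z_n$, whatever label is postulated. The sorted records of that half are i.i.d., and the position of $z_n$ among them is uniform and independent of them. The Proposition gives (5). It also shows that these records are stable except with exponentially small probability. On $G$, stability implies $|P_n|=1$.

Thus there are $c_\ell>0$ and $n_\ell$, not depending on $Q$, such that for $n\ge n_\ell$ the bound (5) holds and the exceptional events above have total probability at most $e^{-c_\ell n}$.

*Choice of level.* At step $n$ use level $\ell_n$, where $\ell_n\to\infty$ so slowly that eventually
$$n\ge n_{\ell_n},\qquad c_{\ell_n}\ge\varepsilon_n,\qquad 2^{\ell_n+1}\le1/\varepsilon_n .$$
This gives (b) and (c). It gives (d) because $2^{\ell_n}/n+e^{-\varepsilon_nn}\le1/(\varepsilon_nn)$. For (a), note that
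$$\max_{p\in P_n}\rho(p,\eta(x_n))\le d_n+\rho\bigl(p_n^*,q^{\ell_n}(\cdot\mid a_n)\bigr)+\rho\bigl(q^{\ell_n}(\cdot\mid a_n),\eta(x_n)\bigr).$$
The means of the three terms tend to zero by (d), by (5), and by the martingale convergence theorem, respectively. ∎

**Proof of Theorem 2** At level $\ell$, extract from each tag a further independent variable $\omega$. It equals $*$ with probability $1-\ell^{-1/2}$ and is otherwise uniform on $\mathbf Y$. The *extended type* of an example is (cell, $\omega$, $\mathbf 1\{y=\omega\}$). Let $\tilde q^\ell$ be the distribution of (extended type, label). The types with last component 1 give
$$\operatorname{sp}(\tilde q^\ell)\ge m^{-1}\ell^{-1/2}\min_yQ(y).$$
If all labels have positive probability, this exceeds $3/\ell$ for large $\ell$. Otherwise $\operatorname{sp}(\tilde q^\ell)=0$.

Now use the following taxonomy. If $\operatorname{sp}(\hat q)>2/\ell$, use the circular grouping with cells as types. Otherwise, if the same inequality holds for the empirical distribution of (extended type, label), use the circular grouping with extended types. Otherwise group by cells. Let $G$ include the requirements for both kinds of types, and choose $\ell_n$ as before.

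The preceding analysis applies unchanged if $Q$ is spanning or some label has probability zero. In the remaining case the second branch is taken on $G$ for large $\ell$. By stability, $p_y$ then depends on $y$ only through $\mathbf 1\{y=\omega_n\}$, so $|P_n|\le2$.

When $\omega_n=*$, which has probability tending to one, stability gives $|P_n|=1$. The label distribution given the extended type is then $q^\ell(\cdot\mid a_n)$. Consistency follows as before, from (5) for extended types. ∎

## Appendix C: Proof of Theorem 3

We regard tags as parts of the objects; this does not affect $\eta$. Given $v:\mathbf Y\to[0,1]$, put $V_n:=v(y_n)$ and $S_n:=\{v\cdot p:p\in P_n\}$. In this appendix $a_n:=\min S_n$ and $b_n:=\max S_n$, so that $b_n-a_n\le d_n$. Let $D_N:=\sum_{n\le N}d_n$, and let $F$ be the event $\sum_nd_n<\infty$.

For a measurable $f:[0,1]\to[-1,1]$ and $s_n=v\cdot p_n$, both $1+N^{-1}\sum_nf(s_n)(V_n-s_n)$ and $\prod_n(1+f(s_n)(V_n-s_n))$ are calibration $N$-martingales. By (1), under every distribution of the examples and for every $N$,
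$$\sum_{n\le N}\mathbb E\min_{s\in S_n}f(s)(V_n-s)\le0, \tag{6}$$
$$\mathbb E\prod_{n\le N}\min_{s\in S_n}\bigl(1+f(s)(V_n-s)\bigr)\le1. \tag{7}$$

A nonzero vector orthogonal to $\eta(x)$ almost surely cannot have all coordinates equal. Rescaling it affinely, we get a nonconstant $v:\mathbf Y\to[0,1]$ with $v\cdot\eta(x)$ almost surely constant. So one of the following two cases applies.

**Case 1: for some $v$, $v\cdot\eta(x)=\theta$ almost surely and $\sigma^2:=\operatorname{Var}v(y)>0$.** We prove that $\mathbb P(F)=0$ and
$$\liminf_N\frac{\mathbb ED_N}{\ln N}\ge\frac{\sigma^2}{\theta(1-\theta)}. \tag{8}$$
The right-hand side is at most 1. It equals 1 when $v$ is an indicator, which gives the last claim of the theorem. Let $\theta-\delta_n$ be the point of $[a_n,b_n]$ nearest to $\theta$.

*The diameter bounds the squared error.* For $s\in S_n$,
$$(\theta-s)(V_n-s)\ge\delta_n^2+\Bigl(\theta-\frac{a_n+b_n}2\Bigr)(V_n-\theta)-\frac{d_n}2|V_n-\theta| .$$
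Given the past and $x_n$, the variable $V_n$ has mean $\theta$, and so by convexity $|V_n-\theta|$ has mean at most $2\theta(1-\theta)$. Hence (6) with $f(s)=\theta-s$ gives
$$\sum_{n\le N}\mathbb E\delta_n^2\le\theta(1-\theta)\,\mathbb ED_N. \tag{9}$$

*The diameter bounds the bias.* For $0\le t\le1/2$, let $Q_t$ have density $1+t(v(y)-\theta)$ with respect to $Q$, and write $\mathbb E_t$ for the corresponding expectation. Then $\mathbb E_tV_n=\theta+t\sigma^2$. By (6) with $f=\pm1$, for every $k$,
$$\Bigl|\sum_{n\le k}(\mathbb E_t\delta_n+t\sigma^2)\Bigr|\le\mathbb E_tD_k. \tag{10}$$

*Proof of (8).* It suffices to consider large $N$ with $\mathbb ED_N\le\ln N$. Fix $h\in(0,1/2)$. For $(\ln N)^4\le k\le N$, let $I$ be the set of integers in $((1-h)k,\,k]$, and put
$$t:=h/\sqrt k,\qquad L:=\prod_{n\le k}\bigl(1+t(V_n-\theta)\bigr),\qquad Z:=\sum_{n\in I}\delta_n .$$
We have $\mathbb EL^4\le(1+11t^2)^k\le e^4$. Since $D_k\le k$, Hölder's inequality gives
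$$\mathbb E_tD_k=\mathbb E(LD_k)\le e\,(\mathbb ED_k^{4/3})^{3/4}\le e\,k^{1/4}(\ln N)^{3/4}\le e\,k^{7/16}.$$
Both this bound and $\mathbb ED_k$ are negligible compared with $|I|t\ge h^2\sqrt k$. Applying (10) at both ends of $I$, under $Q_t$ and under $Q$, we get
$$|\mathbb E_tZ-\mathbb EZ|=(1+o(1))\,|I|\,t\sigma^2 ,$$
uniformly in $k$ as $N\to\infty$. On the other hand, by the Cauchy–Schwarz inequality,
$$(\mathbb E_tZ-\mathbb EZ)^2\le\mathbb E(L-1)^2\;\mathbb EZ^2\le\bigl(e^{h^2\sigma^2}-1\bigr)|I|\sum_{n\in I}\mathbb E\delta_n^2 .$$
Since $|I|\ge hk$ and $e^x-1\le xe^x$, it follows that
$$\sum_{n\in I}\mathbb E\delta_n^2\ge(1-o(1))\,h\sigma^2e^{-h^2}.$$
We can choose $(1-o(1))\ln N/|\ln(1-h)|$ disjoint intervals of this form. Summing over them, using (9), and then letting $h\to0$ proves (8).

*Proof that $\mathbb P(F)=0$.* First use (7) with $f(s)=(\theta-s)/2$. The logarithm of $1+f(s)(V_n-s)$ is 2-Lipschitz in $s$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So the logarithm of the $n$th factor in (7) is at least
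$$\delta_n^2/4+\delta_n(V_n-\theta)/2-2d_n .$$
By the strong law for martingales, $\sum_{n\le N}\delta_n(V_n-\theta)=o(\sum_{n\le N}\delta_n^2)$ almost surely on the event $\sum_n\delta_n^2=\infty$. On the intersection of that event with $F$, the product in (7) therefore tends to infinity. By Fatou's lemma the intersection is null. Thus $\sum_n\delta_n^2<\infty$ almost surely on $F$. Since $|b_n-\theta|\le|\delta_n|+d_n$, this implies
$$N^{-1/2}\sum_{n\le N}|b_n-\theta|\to0\quad\text{almost surely on }F. \tag{11}$$

Now fix any $h>0$. Put $t:=h/\sqrt N$ and $L_N:=\prod_{n\le N}(1+t(V_n-\theta))$. For large $N$, (7) under $Q_t$ with the constant function $f=t$ gives
$$1\ge\mathbb E\Bigl[L_N\prod_{n\le N}\bigl(1+t(V_n-b_n)\bigr)\Bigr]\ge\mathbb E\Bigl[\mathbf 1_F\,L_N^2\exp\Bigl(-2t\sum_{n\le N}|b_n-\theta|\Bigr)\Bigr].$$
Almost surely, $\ln L_N=t\sum_{n\le N}(V_n-\theta)-h^2\sigma^2/2+o(1)$.

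By Rényi's theorem [15], the central limit theorem for i.i.d. variables remains true conditionally on any fixed event of positive probability. If $\mathbb P(F)>0$, then given $F$ the variable $\ln L_N$ is asymptotically normal with mean $-h^2\sigma^2/2$ and variance $h^2\sigma^2$. By (11) and Fatou's lemma for convergence in distribution, $1\ge\mathbb P(F)e^{h^2\sigma^2}$. This is false for large $h$, so $\mathbb P(F)=0$.

**Case 2: some label $y^\circ$ has probability zero.** Let $v$ be its indicator. By (6) with $f=-1$, we have $a_n=0$ almost surely, so $b_n\le d_n$ almost surely.

Fix $N\ge2$ and $u\in[0,1/2]$. Let $Q'$ be obtained from $Q$ by overwriting the label with $y^\circ$, independently, with probability $1/N$. For $f(s)=\mathbf 1\{s\le u\}$,
$$\min_{s\in S_n}f(s)(V_n-s)\ge\tfrac12V_n\mathbf 1\{b_n\le u\}-u .$$
Under $Q'$, the variable $V_n$ has mean $1/N$ and is independent of $b_n$. For $n\le N$, no label before step $n$ is overwritten with probability at least $1/4$. Hence the $Q'$-mean of the right-hand side is at least $\mathbb P(b_n\le u)/(8N)-u$, where $\mathbb P$ refers to $Q$. By (6) under $Q'$,
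$$\sum_{n\le N}\mathbb P(d_n\le u)\le8uN^2. \tag{12}$$

For even $N$, taking $u=1/(32N)$ gives $\sum_{N/2<n\le N}\mathbb Ed_n\ge1/128$. Summing over powers of two gives the logarithmic bound.

Finally take $u=\varepsilon/N$ with $\varepsilon\in(0,1)$. On $F$, the number of $n\in(N/2,N]$ with $d_n>u$ is at most $(N/\varepsilon)\sum_{n>N/2}d_n=o(N)$. Dividing (12) by $N$ and letting $N\to\infty$ gives $\mathbb P(F)/2\le8\varepsilon$. Hence $\mathbb P(F)=0$. ∎

## Appendix D: Proof of Theorem 4

Let $\theta\in(0,1)$ be the essential supremum. Fix $t_0\in(0,1)$ and put $\varepsilon:=t_0\theta(1-\theta)/2$. For $t\in[t_0,1]$, let $Q_t$ have density proportional to $1-t\mathbf 1\{y=y^\circ\}$ with respect to $Q$. Then almost surely
$$Q_t(y^\circ\mid x)\le\frac{(1-t)\theta}{1-t\theta}\le\theta-2\varepsilon .$$

Let $B$ be the event $p_n^*(y^\circ)\ge\theta-\varepsilon$. Since $y_n$ has distribution $p_n^*$ given $p_n^*$ (see the Remark in §2),
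$$\mathbb E_t\bigl[\mathbf 1_B\,\bigl(p_n^*(y^\circ)-\mathbf 1\{y_n=y^\circ\}\bigr)\bigr]=0 .$$
The event $|P_n|=1$, and the value of $p_n^*$ on it, are determined before $y_n$ is revealed. This event therefore contributes at least $\varepsilon\,\mathbb P_t(B,\,|P_n|=1)$ to the expectation. Its complement contributes at least $-\mathbb P_t(|P_n|>1)$. So
$$\mathbb P_t(B)\le(1+1/\varepsilon)\,\mathbb P_t(|P_n|>1).$$

Let $K$ be the number of occurrences of $y^\circ$ among $y_1,\dots,y_n$. Then $\phi(t):=\mathbb E[\mathbf 1_B(1-t)^K]$ is a polynomial of degree at most $n$. Multiplying the last inequality by the normalizing constant of $Q_t^n$ and using $(1-t)^K\le1$, we get
$$0\le\phi(t)\le(1+1/\varepsilon)\,\mathbb P(|P_n|>1)\qquad(t_0\le t\le1).$$

By the extremal property of Chebyshev polynomials [16], a polynomial of degree at most $n$ bounded by 1 in absolute value on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^n$ at any real $x$ outside that interval. After an affine change of variable, this gives
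$$\mathbb P(B)=\phi(0)\le\Bigl(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\Bigr)^n(1+1/\varepsilon)\,\mathbb P(|P_n|>1).$$
By consistency, $\liminf_n\mathbb P(B)$ is at least the probability that $Q(y^\circ\mid x)>\theta-\varepsilon/2$, which is positive. Hence
$$\liminf_n\frac1n\ln\mathbb P(|P_n|>1)\ge-\ln\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}} .$$
Letting $t_0\to0$ completes the proof. ∎

## References

[1] Vladimir Vovk, Glenn Shafer, and Ilia Nouretdinov. Self-calibrating probability forecasting. In *Advances in Neural Information Processing Systems 16*, 2003.

[2] Vladimir Vovk, Alex Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, New York, 2005.

[3] Vladimir Vovk and Ivan Petej. Venn–Abers predictors. In *Uncertainty in Artificial Intelligence*, 2014. arXiv:1211.0025.

[4] Lars van der Laan and Ahmed Alaa. Generalized Venn and Venn-Abers calibration with applications in conformal prediction. In *International Conference on Machine Learning*, 2025. arXiv:2502.05676.

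[5] Sam Allen, Georgios Gavrilopoulos, Alexander Henzi, Gian-Reto Kleger, and Johanna Ziegel. In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841, 2025.

[6] Georgios Gavrilopoulos and Johanna Ziegel. Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703, 2026.

[7] Chirag Gupta, Aleksandr Podkopaev, and Aaditya Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.10564.

[8] Dean P. Foster and Rakesh V. Vohra. Asymptotic calibration. *Biometrika*, 85:379–390, 1998.

[9] Vladimir Vovk and Glenn Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society B*, 67:747–763, 2005.

[10] Chirag Gupta and Aaditya Ramdas. Faster online calibration without randomization: interval forecasts and the power of two choices. In *Conference on Learning Theory*, 2022.

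[11] David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[12] James G. Propp and David B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[13] Radford M. Neal. Circularly-coupled Markov chain sampling. Technical Report 9910 (revised), Department of Statistics, University of Toronto, 2002. arXiv:1711.04399.

[14] Douglas G. Chapman and Herbert Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

[15] Alfréd Rényi. On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae*, 9:215–228, 1958.

[16] Theodore J. Rivlin. *Chebyshev Polynomials*. Wiley, New York, second edition, 1990.
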